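# Matching Approximate Linear Programming Bounds in Polynomial Time Using a Fictitious Market

Claude

*Autonomous unpublished manuscript*

Approximate linear programs (ALPs) supply lower bounds on the optimal cost of a Markov decision process (MDP). Existing methods for computing such a bound must search or sample a non-convex constraint violation function over the whole state-action space. The bound is NP-hard to approximate even when the costs, dynamics, and basis functions are convex. We show that a valid bound that is at least as tight, up to any tolerance, can nevertheless be computed in polynomial time. Our method lets the decision maker trade the controlled state at prices given by the gradient of a value function approximation (VFA), and it simulates a trader who takes these prices as given. It uses only stochastic gradient steps and makes no assumption on the quality of the basis functions. The guarantee holds under one inequality with a parameter $\Lambda\ge 0$, and it covers VFAs whose curvature is at least $-\Lambda$. The inequality is satisfied by convex stochastic control, by a class of non-convex nonlinear models, and by the inventory and storage applications of Lin, Nadarajah, and Soheili. The curvature threshold is sharp: matching VFAs of curvature $-(1+\eta)\Lambda$ requires exponentially many oracle calls. So does matching the pathwise optimization bound, even with convex VFAs.

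## 1. Introduction

A policy for a large MDP can be evaluated by simulation. Deciding whether it is nearly optimal also requires a lower bound on the optimal cost. Approximate linear programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) provides one by finding the best linear combination of basis functions that satisfies the Bellman inequality at every state and action.

Enforcing these inequalities is the central difficulty. Row generation needs the global minimum of the Bellman slack, which is a difference of convex functions even in a convex model. Constraint sampling avoids this minimization but loses the validity of the bound. Lin et al. (2018) developed proximal stochastic mirror descent (PSMD), which replaces the minimization by sampling from a constraint violation density. PSMD needs polynomially many iterations. However, its convergence and the validity of its bound both rely on samples from densities that are generally not log-concave. Proposition 1 below shows that this obstacle is intrinsic to computing the ALP value.

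A user of the bound does not need the ALP value itself. Any number between that value and the optimal cost serves at least as well. We ask whether such a number can be found efficiently even when the ALP value cannot. The question is analogous to the one answered by the theta function of Lovász (1979), which is computable although it lies between two NP-hard graph parameters.

We answer it by adding a fictitious market to the MDP. In each period the decision maker may exchange the controlled state for any other, at a price equal to the gradient of the VFA plus a quadratic fee. Trading optimally is a non-convex problem, because today's decision affects tomorrow's price. We simulate instead a trader who ignores this effect. The cost of this trader is *always* a valid lower bound, up to an explicit optimization error (Lemma 1). A market maker who adjusts the VFA weights by gradient ascent then drives this cost up to the ALP bound or beyond.

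The resulting method, price-taking mirror descent (PTMD), returns with high probability a number $\ell$ such that

$$\text{ALP bound over admissible VFAs}-\alpha\ \le\ \ell\ \le\ \text{optimal cost}.$$

It uses $\widetilde{\mathcal O}(\alpha^{-4})$ elementary steps and is polynomial in the effective horizon (Theorem 1). In convex stochastic control, every convex VFA is admissible. In the nonlinear models of §7.1, sufficiently smooth VFAs are admissible whether or not they are convex. Theorem 2 shows that the admissible curvature cannot be enlarged by any fixed factor.

Our results concern lower bounds. PTMD does not return an ALP solution, and we do not analyze policies or report experiments.

We discuss related work in §2 and give background in §3. The market is introduced in §4 and PTMD in §5. We establish the limits of the approach in §6, verify our assumption for applications in §7, and conclude in §8. All proofs are in the electronic companion.

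## 2. Literature review and novelty

The closest work is Lin et al. (2018). We keep their saddle-point view and their stochastic gradient update of the VFA weights. We replace their density over constraints by a simulated trajectory. Soheili et al. (2026) recently introduced the weakly time-coupled approximation (WTCA), whose bound lies between those of the ALP and pathwise optimization (PO; Desai et al. 2012). WTCA handles exogenous states by simulation but still optimizes globally over controlled states and actions. PTMD matches WTCA over admissible VFAs without that optimization, and Theorem 2 shows that no efficient black-box method can do the same for PO.

Other tractable versions of the ALP give up validity or tightness. Sampled ALPs (de Farias and Van Roy 2004) may exceed the optimal cost. Semidefinite restrictions (Wang et al. 2015) are valid but may fall below the ALP bound. To our knowledge, Theorem 1 is the first polynomial-time guarantee of both properties for a class of ALPs that are NP-hard because of their controlled state.

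Prices are a classical source of bounds in convex stochastic optimization (Rockafellar and Wets 1976), and fictitious markets are familiar from portfolio theory (Cvitanić and Karatzas 1992). Lemma 1 is a simulation-based form of the sufficiency argument of Mangasarian (1966), with a quadratic term in the spirit of Zeidan (1983). Brown and Smith (2014) linearize a VFA to obtain convex information relaxations (Brown et al. 2010). Their guarantee of improving on another bound starts from the value function and optimal policy of a relaxed convex model, which an ALP does not supply. Dual decision rules (Kuhn et al. 2011) optimize prices that depend on exogenous variables. Our prices also depend on the controlled state, which is what permits a comparison with nonlinear VFAs. Yang and Boyd (2023) fit value gradients to design policies.

Methods that solve convex multistage problems to optimality typically scale poorly in the state dimension or the horizon (Lan and Shapiro 2023). Leclère (2026) and Barros and Guigues (2026) report recent progress on the horizon and the dimension, respectively. Our target is the ALP bound, and our complexity is polynomial in both.

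We borrow three technical devices: the regret bound of Zinkevich (2003), the distance penalty of Cutkosky and Orabona (2018), and the use of hidden random directions in oracle lower bounds (Nemirovski 1994).

## 3. Background material

We describe the MDP and our assumption in §3.1, and the benchmark bounds in §3.2. Vector norms are Euclidean, and $\Pi_{\mathcal C}$ denotes projection onto a set $\mathcal C$.

### 3.1. MDP model

A state $s=(x,w)$ has a controlled part $x\in\mathcal X\subset\mathbb R^n$ and an exogenous part $w$. The exogenous part follows an arbitrary Markov chain on a standard Borel space and includes all noise, such as demand. We write $\xi=(w,w')$ for one of its transitions and $\mathbb E_w$ for expectation over $w'$ given $w$.

An action $a\in\mathbb R^m$ is feasible if $z=(x,a)$ belongs to a compact convex set $\mathcal Z$, whose projection on the first component is $\mathcal X$. It incurs cost $c(z,\xi)$ and leads to the controlled state $g(z,\xi)\in\mathcal X$. The functions $c$ and $g$ are bounded, Borel, and continuous in $z$. Policies may be randomized and history dependent. Given an initial distribution $q$ and a discount factor $\gamma\in(0,1)$, the optimal cost is

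$$J^*:=\inf_\pi\ \mathbb E^\pi_q\sum_{t\ge0}\gamma^t c(z_t,\xi_t).$$

For a price vector $p\in\mathbb R^n$, define the Hamiltonian

$$H(z,p,\xi):=c(z,\xi)+\gamma\langle p,g(z,\xi)\rangle .$$

Let $\nabla H$ be a bounded Borel choice of its gradient or generalized gradient in $z$. The error of the corresponding linearization is

$$\mathcal B(\bar z,z;p,\xi):=H(\bar z,p,\xi)-H(z,p,\xi)-\langle\nabla H(z,p,\xi),\bar z-z\rangle .$$

**ASSUMPTION 1.** *We are given $\Lambda\ge0$ and a nonempty compact convex set $\mathcal P\subset\mathbb R^n$ with the following property. For all $w$, all $z=(x,a)$ and $\bar z=(\bar x,\bar a)$ in $\mathcal Z$, and all Borel maps $p(\cdot)$ into $\mathcal P$,*

$$\mathbb E_w\big[\mathcal B(\bar z,z;p(\xi),\xi)\big]+\frac\Lambda2\|\bar x-x\|^2\ \ge\ \frac{\gamma\Lambda}{2}\,\mathbb E_w\|g(\bar z,\xi)-g(z,\xi)\|^2. \tag{1}$$

Inequality (1) holds with $\Lambda=0$ whenever $H$ is convex in $z$ for prices in $\mathcal P$ and $\nabla H$ is a subgradient. Convex costs and affine dynamics therefore satisfy it for every $\mathcal P$. When $\Lambda>0$, discounting and contraction of the dynamics can compensate for non-convexity in the state.

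### 3.2. ALPs and stronger bounds

Let $\phi_1,\dots,\phi_B$ be bounded Borel basis functions that are continuous in $x$. A VFA has the form $V_\theta=\sum_b\theta_b\phi_b$, where $\theta$ lies in a compact convex set $\Theta$. Its Bellman slack is

$$f_\theta(z,w):=\mathbb E_w\big[c(z,\xi)+\gamma V_\theta(g(z,\xi),w')\big]-V_\theta(x,w).$$

By telescoping, the cost of any policy equals $\mathbb E_qV_\theta+\mathbb E\sum_t\gamma^tf_\theta(z_t,w_t)$. This identity gives three lower bounds:

$$\begin{aligned}
F(\theta)&:=\mathbb E_qV_\theta+\frac1{1-\gamma}\inf_{z,w}f_\theta(z,w),\\
F^{\rm W}(\theta)&:=\mathbb E_qV_\theta+\sum_{t\ge0}\gamma^t\,\mathbb E\Big[\min_{z\in\mathcal Z}f_\theta(z,w_t)\Big],\\
F^{\rm PO}(\theta)&:=\mathbb E_qV_\theta+\mathbb E\Big[\inf_{(z_t)}\sum_{t\ge0}\gamma^tf_\theta(z_t,w_t)\Big].
\end{aligned}$$

The last infimum is over sequences that start at the initial state and obey the dynamics along the realized exogenous path. We have

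$$F(\theta)\le F^{\rm W}(\theta)\le F^{\rm PO}(\theta)\le J^*.$$

Maximizing $F(\theta)$ over $\Theta$ is the ALP in the form used by Lin et al. (2018, §4), and we denote its value by $F$. Maximizing $F^{\rm W}$ is the discounted version of WTCA, and maximizing $F^{\rm PO}$ is PO.

**PROPOSITION 1.** *Computing $F$ within an additive error of $1/100$ is NP-hard. This holds even with a linear cost, affine dynamics, $\Theta=[0,1]$, and one basis function that is a sum of convex hinge functions.*

Any method that estimates $F$ inherits this hardness. We therefore aim at the interval between the ALP bound and $J^*$.

## 4. Saddle point reformulation with a fictitious market

Let $\Psi(s)$ be the $n\times B$ matrix whose columns are the gradients of the basis functions in $x$, which we assume are bounded. At a kink we fix a Borel choice of generalized gradient. The weights $\theta$ define the price rule

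$$p_\theta(s):=\Pi_{\mathcal P}\big(\Psi(s)\theta\big).$$

In the *market model*, a decision maker who arrives at $s=(y,w)$ may replace $y$ by any $x\in\mathcal X$. With $p=p_\theta(s)$, this trade costs

$$\tau(p,y,x):=\langle p,y-x\rangle+\frac\Lambda2\|y-x\|^2. \tag{2}$$

She then takes an action $a$ with $z=(x,a)\in\mathcal Z$, pays $c(z,\xi)$, and arrives at $(g(z,\xi),w')$. Let $G(\theta)$ be her optimal expected discounted cost from the initial distribution $q$.

Let $\Theta^{\mathcal P}$ be the set of $\theta\in\Theta$ with $\Psi(s)\theta\in\mathcal P$ for all $s$. For $\lambda\ge0$, let $\Theta_\lambda$ be the set of $\theta\in\Theta^{\mathcal P}$ such that

$$V_\theta(x,w)\ \ge\ V_\theta(y,w)+\langle\Psi(y,w)\theta,x-y\rangle-\frac\lambda2\|x-y\|^2\qquad\text{for all }x,y,w. \tag{3}$$

We call the weights in $\Theta_\Lambda$ *admissible*. Condition (3) holds with $\lambda=0$ for a convex VFA whose chosen slopes are subgradients. It also holds for any VFA whose gradient is $\lambda$-Lipschitz. Our algorithm never has to test admissibility.

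**PROPOSITION 2.** *We have $G(\theta)\le J^*$ for all $\theta\in\Theta$, and $F^{\rm W}(\theta)\le G(\theta)$ for all $\theta\in\Theta_\Lambda$.*

It is therefore enough to match the value of the saddle-point problem

$$G^*:=\sup_{\theta\in\Theta^{\mathcal P}}\ \inf_{\text{market policies}}\ \mathbb E\sum_{t\ge0}\gamma^t\big[\tau(\Psi(s_t)\theta,y_t,x_t)+c(z_t,\xi_t)\big]. \tag{4}$$

The objective is affine in $\theta$, but the inner problem is itself a non-convex MDP. Ordinarily, solving the inner problem of a relaxation suboptimally destroys the validity of the bound, as happens with constraint sampling. The advantage of (4) is that one easily simulated suboptimal policy preserves validity.

## 5. PTMD algorithm and guarantees

We present the algorithm in §5.1 and its guarantee in §5.2. An *oracle call* is one draw of $w'$ given $w$, one evaluation of $(c,g,\nabla H)$, or one evaluation of the basis functions and $\Psi$. We use positive constants satisfying

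$$\begin{gathered}
D\ge\operatorname{diam}\mathcal Z,\qquad R\ge\operatorname{diam}\Theta,\qquad M\ge\sup_s\|\Psi(s)\|_{\rm op},\\
L\ge\sup\|\nabla H\|+\max_{p\in\mathcal P}\|p\|+\Lambda D,\qquad
C\ge\sup|c|+D\max_{p\in\mathcal P}\|p\|+\frac{\Lambda D^2}{2}.
\end{gathered}$$

### 5.1. Algorithm

Algorithm 1 simulates one period of a price-taking trader. She looks up the price at each tentative next state, but holds it fixed when computing a gradient.

> **Algorithm 1: One trading period**
>
> **Input:** state $s=(y,w)$, weights $\theta$, and number of steps $N$.
>
> 1. Set $p=p_\theta(s)$ and let $z^1$ be a fixed point of $\mathcal Z$.
> 2. For $i=1,\dots,N$, writing $z^i=(x^i,a^i)$:
>    - Draw a fresh successor $w^i$ of $w$ and set $\xi^i=(w,w^i)$.
>    - Set $y^i=g(z^i,\xi^i)$ and $p^i=p_\theta(y^i,w^i)$.
>    - Set $h^i=\nabla H(z^i,p^i,\xi^i)+\big(\Lambda(x^i-y)-p,\ 0\big)$.
>    - Set $z^{i+1}=\Pi_{\mathcal Z}\big(z^i-\frac{D}{L\sqrt N}h^i\big)$.
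> 3. Draw $I$ independently and uniformly from $\{1,\dots,N\}$.
>
> **Output:** decision $z^I$, transition $\xi^I$, and next state $(y^I,w^I)$.

**LEMMA 1.** *Suppose Assumption 1 holds, and fix any $\theta$ and $N$. Calling Algorithm 1 in every period simulates a policy of the market model. Its expected discounted cost under the prices $p_\theta$ is at most $J^*+e_N$, where*

$$e_N:=\frac{LD}{(1-\gamma)\sqrt N}.$$

The reason is as follows. At the prices that she actually encounters, the trader does nearly as well as any alternative plan. One such plan is to follow an optimal policy of the original MDP, for which the price terms cancel. The lemma needs neither feasibility of $\theta$ in the ALP nor convexity of $V_\theta$, and the iterates $z^i$ need not converge.

Algorithm 2 adjusts the weights to make the observed trades more expensive.

> **Algorithm 2: PTMD**
>
> **Input:** positive integers $N,T,K$, a level $\delta\in(0,1)$, and $\theta^1\in\Theta$.
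>
> For $k=1,\dots,K$:
>
> 1. Draw $s_0\sim q$ and run Algorithm 1 with weights $\theta^k$ for $T$ periods. Record $s_t=(y_t,w_t)$, $z_t=(x_t,a_t)$, $\xi_t$, $p_t=p_{\theta^k}(s_t)$, and the trade $u_t=y_t-x_t$.
> 2. Compute the cost $Y_k=\sum_{t<T}\gamma^t\,[\tau(p_t,y_t,x_t)+c(z_t,\xi_t)]$.
> 3. Let $\nu_t$ be the unit vector in the direction $\Psi(s_t)\theta^k-p_t$, or zero if this difference vanishes. Set
> $$\theta^{k+1}=\Pi_\Theta\Big(\theta^k+\frac{(1-\gamma)R}{2MD\sqrt K}\sum_{t<T}\gamma^t\,\Psi(s_t)^{\top}\big(u_t-\|u_t\|\nu_t\big)\Big).$$
>
> **Output:** $\ell=\frac1K\sum_{k=1}^K Y_k-e_N-e_T-e_K$, where
> $$e_T:=\frac{\gamma^TC}{1-\gamma},\qquad e_K:=\frac{C}{1-\gamma}\sqrt{\frac{2\log(2/\delta)}{K}}.$$

The term involving $\nu_t$ accounts for the projection of prices onto $\mathcal P$. It vanishes when $\mathcal P$ contains all the gradients $\Psi(s)\theta$.

### 5.2. Lower bound and complexity

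**THEOREM 1.** *Suppose Assumption 1 holds.*

*(a) For any $N$, $T$, and $K$, PTMD returns $\ell\le J^*$ with probability at least $1-\delta/2$.*

*(b) Given $0<\alpha\le C/(1-\gamma)$, let $\beta=8/((1-\gamma)\alpha)$ and choose*

$$N=\lceil\beta^2L^2D^2\rceil,\qquad T=\Big\lceil\frac{\log(\beta C)}{1-\gamma}\Big\rceil,\qquad K=\big\lceil\beta^2\max\{4R^2M^2D^2,\ 2C^2\log(2/\delta)\}\big\rceil .$$

*Then, with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta_\Lambda}F(\theta)-\alpha\ \le\ \sup_{\theta\in\Theta_\Lambda}F^{\rm W}(\theta)-\alpha\ \le\ G^*-\alpha\ \le\ \ell\ \le\ J^*. \tag{5}$$

*PTMD uses $\mathcal O(NTK)$ oracle calls, matrix-vector products, and projections onto $\mathcal Z$, $\mathcal P$, and $\Theta$.*

For small $\alpha$, this count is

$$\mathcal O\left(\frac{L^2D^2\big(R^2M^2D^2+C^2\log(2/\delta)\big)}{(1-\gamma)^5\,\alpha^4}\ \log\frac{C}{(1-\gamma)\alpha}\right).$$

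The dimensions $n$, $m$, and $B$ enter only through the displayed constants and the arithmetic cost of a step. The exogenous process enters only through its simulator. No sampling distribution over constraints is chosen, and no Markov chain has to mix.

Part (a) means that a small computing budget weakens the bound without invalidating it. Part (b) holds for every instance and every basis, however poorly the basis approximates the value function. In particular, the ALP's optimality gap is not multiplied by any factor.

## 6. Limits of polynomial-time bounds

Theorem 1 leaves two natural questions. Can the curvature restriction (3) be removed or relaxed? Can $F^{\rm W}$ be replaced by the stronger $F^{\rm PO}$? Both answers are negative, even for algorithms that query arbitrary states and perform unlimited computation between calls.

**THEOREM 2.** *Fix $\eta\in(0,1]$ and an integer $r\ge1$. For each benchmark below, there is a finite family of instances satisfying Assumption 1, with affine dynamics, one basis function, and $1/(1-\gamma)=r+1$. The quantities $n,m,C,D,L,M,R$ are bounded by a polynomial in $r$ and $1/\eta$. Suppose a randomized algorithm returns*

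$$\text{benchmark}-\tfrac14\ \le\ \ell\ \le\ J^*$$

*with probability at least $2/3$ on every instance of the family. Then it makes at least $2^r$ oracle calls in the worst case.*

*(a) The benchmark is $F$. The costs are convex, $\Lambda=0$, and the basis function has a Lipschitz gradient.*

*(b) The benchmark is $\sup\{F(\theta):\theta\in\Theta_{(1+\eta)\Lambda}\}$, with $\Lambda>0$.*

*(c) The benchmark is $\sup\{F^{\rm PO}(\theta):\theta\in\Theta_0\}$. The costs and the basis function are convex, and $\Lambda=0$.*

Part (b) shows that the threshold $\Lambda$ in Theorem 1 is sharp. Part (c) separates the three bounds of §3.2. For convex models and convex VFAs, the ALP and WTCA bounds can be matched with polynomially many calls, and the PO bound cannot.

The proof hides one direction at each node of an exogenous tree. Unless its parent has already been explored, a node's direction can be discovered only after those of two of its children. The basis function certifies a strong bound, but it is flat at every point that an algorithm can find without knowing the direction.

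## 7. Applications

We first give non-convex models in which PTMD matches the unrestricted ALP. We then verify Assumption 1 for the three applications of Lin et al. (2018).

### 7.1. Nonlinear dynamics and non-convex VFAs

**PROPOSITION 3.** *Let $\kappa\ge0$ and $\mu,b>0$. Suppose that, for all arguments in Assumption 1,*

$$\mathbb E_w[\mathcal B(\bar z,z;p(\xi),\xi)]\ge\frac\mu2\|\bar a-a\|^2-\frac\kappa2\|\bar x-x\|^2$$

*and*

$$\big(\mathbb E_w\|g(\bar z,\xi)-g(z,\xi)\|^2\big)^{1/2}\le\|\bar x-x\|+b\|\bar a-a\|.$$

*Then Assumption 1 holds for every $\Lambda$ with*

$$\frac{2\kappa}{1-\gamma}\le\Lambda\le\frac{(1-\gamma)\mu}{2b^2}.$$

*If, in addition, every $V_\theta$ with $\theta\in\Theta$ has a $\Lambda$-Lipschitz gradient with values in $\mathcal P$, then Theorem 1(b) gives $F-\alpha\le\ell\le J^*$.*

No convexity in the state is needed here. The proposition allows smooth state costs, smooth nonexpansive dynamics, and smooth basis functions with weights of either sign, provided the action cost is sufficiently strongly convex. The Fourier bases of Pakiman et al. (2021) are an example of such basis functions.

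### 7.2. Inventory control with partial backlogging

We use the cost parameters of Lin et al. (2018, §§7.2–7.3) and write $\omega$ for demand. These models have nonlinear transitions and non-convex costs. Their Hamiltonians are nevertheless convex over an interval of prices.

**No lead time.** Let $v=x+a-\omega$. The next state is $v+(l_s-v)_+-(v-u_s)_+$. Up to an affine function of $z$, the Hamiltonian equals

$$c_hv_++c_b(-v)_++(c_d-c_h-\gamma p)(v-u_s)_++(c_l-c_b+\gamma p)(l_s-v)_+ .$$

Assumption 1 therefore holds with $\Lambda=0$ and $\mathcal P=[(c_b-c_l)/\gamma,\ (c_d-c_h)/\gamma]$.

**Perishability and lead time.** Let $x_0$ be the expiring stock, with negative values representing backlog. Let $x_1\ge0$ be the next oldest stock, and let $X$ be the sum of $x_0$ and all other on-hand stock. Treating the cases $\omega\ge x_0$ and $\omega<x_0$ separately shows that the next value of $x_0$ is

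$$x_1-(\omega-x_0)_++(l_s+\omega-X)_+,$$

and that the quantity charged a holding cost is

$$X-x_0-(\omega-x_0)_++(\omega-X)_+.$$

All other state coordinates evolve linearly. Up to an affine function, the Hamiltonian equals

$$(c_d-c_h-\gamma p_0)(\omega-x_0)_++(c_h+c_b)(\omega-X)_++(c_l+\gamma p_0)(l_s+\omega-X)_+ .$$

Assumption 1 holds with $\Lambda=0$ for any box $\mathcal P$ on which $-c_l/\gamma\le p_0\le(c_d-c_h)/\gamma$.

Both price intervals contain zero in all the instances of Lin et al. With their hinge basis, PTMD matches every VFA that has nonnegative hinge weights and slopes in $\mathcal P$. The work is polynomial in the lifetime, the lead time, and the constants in Theorem 1.

### 7.3. Energy storage

In Lin et al. (2018, §7.4), the storage level evolves linearly, demand and price are exogenous, and the cost is convex in the charging decision. Assumption 1 holds with $\Lambda=0$ and any $\mathcal P$. For their quadratic basis and a large enough $\mathcal P$, admissibility requires only that the weight on the squared storage level be nonnegative. Assumption 1 continues to hold for many storage units with joint convex constraints and an arbitrary Markov price process.

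## 8. Conclusions

Computing an ALP bound and obtaining a bound of the same quality are different computational problems. The first is NP-hard even for convex models. Under Assumption 1, the second can be solved over admissible VFAs by simulating a price-taking trader and updating prices by stochastic gradient steps. In the oracle model, neither the curvature threshold nor the benchmark can be strengthened in the ways considered in Theorem 2. Whether the $\alpha^{-4}$ rate can be improved, and how PTMD performs numerically, remain open.

## References

Barros, P., V. Guigues. 2026. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161.

Brown, D. B., J. E. Smith. 2014. Information relaxations, duality, and convex stochastic dynamic programs. *Operations Research* **62**(6) 1394–1415.

Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* **58**(4) 785–801.

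Cutkosky, A., F. Orabona. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *Conference on Learning Theory*.

Cvitanić, J., I. Karatzas. 1992. Convex duality in constrained portfolio optimization. *Annals of Applied Probability* **2**(4) 767–818.

de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Operations Research* **51**(6) 850–865.

de Farias, D. P., B. Van Roy. 2004. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research* **29**(3) 462–478.

Desai, V. V., V. F. Farias, C. C. Moallemi. 2012. Pathwise optimization for optimal stopping problems. *Management Science* **58**(12) 2292–2308.

Håstad, J. 2001. Some optimal inapproximability results. *Journal of the ACM* **48**(4) 798–859.

Kuhn, D., W. Wiesemann, A. Georghiou. 2011. Primal and dual linear decision rules in stochastic and robust optimization. *Mathematical Programming* **130**(1) 177–209.

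Lan, G., A. Shapiro. 2023. Numerical methods for convex multistage stochastic optimization. arXiv:2303.15672.

Leclère, V. 2026. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Lin, Q., S. Nadarajah, N. Soheili. 2018. Revisiting approximate linear programming using a saddle point approach. Working paper, June 2018 version.

Lovász, L. 1979. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* **25**(1) 1–7.

Mangasarian, O. L. 1966. Sufficient conditions for the optimal control of nonlinear systems. *SIAM Journal on Control* **4**(1) 139–152.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* **10**(4) 451–463.

Pakiman, P., S. Nadarajah, N. Soheili, Q. Lin. 2021. Self-guided approximate linear programs. arXiv:2001.02798.

Rockafellar, R. T., R. J.-B. Wets. 1976. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study* **6** 170–187.

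Schweitzer, P. J., A. Seidmann. 1985. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications* **110**(2) 568–582.

Soheili, N., S. Nadarajah, B. Yang. 2026. Weakly time-coupled approximation of Markov decision processes. arXiv:2603.12636.

Wang, Y., B. O'Donoghue, S. Boyd. 2015. Approximate dynamic programming via iterated Bellman inequalities. *International Journal of Robust and Nonlinear Control* **25**(10) 1472–1496.

Yang, A., S. Boyd. 2023. Value-gradient iteration with quadratic approximate value functions. arXiv:2307.07086.

Zeidan, V. 1983. Sufficient conditions for the generalized problem of Bolza. *Transactions of the American Mathematical Society* **275**(2) 561–586.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.

# Electronic Companion

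## EC.1. Proofs

We use two standard facts.

**Gradient regret (Zinkevich 2003).** Let $\mathcal C$ be compact and convex with diameter at most $D$, and let $h^1,\dots,h^N$ be arbitrary vectors of norm at most $L$. If $z^1\in\mathcal C$ and $z^{i+1}=\Pi_{\mathcal C}(z^i-\frac D{L\sqrt N}h^i)$, then

$$\frac1N\sum_{i=1}^N\langle h^i,z^i-\bar z\rangle\le\frac{LD}{\sqrt N}\qquad\text{for all }\bar z\in\mathcal C. \tag{EC.1}$$

This follows by expanding $\|z^{i+1}-\bar z\|^2$ and summing over $i$. It holds on every sample path.

**Azuma–Hoeffding inequality.** If $X_1,\dots,X_K$ are adapted and $|X_k|\le b$, then

$$\Pr\left\{\frac1K\sum_{k=1}^K\big(X_k-\mathbb E[X_k\mid\text{past}]\big)>b\sqrt{\frac{2\log(2/\delta)}K}\right\}\le\frac\delta2. \tag{EC.2}$$

**Proof of Proposition 1.** Take a graph with $d$ vertices, edge set $E\ne\emptyset$, and maximum cut size $\mathrm{MC}$. Let

$$\mathcal X=\{(v,t)\in\mathbb R^d\times\mathbb R:\|v\|_\infty\le t\le1\}.$$

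There is one action and one exogenous state. The cost is $t$, and the next state is the origin. Let $q$ be uniform on $\{-1,1\}^d\times\{1\}$, and let

$$\phi(v,t)=\tfrac12\sum_{ij\in E}|v_i-v_j|.$$

Then $f_\theta=t-\theta\phi$ and $\mathbb E_q\phi=|E|/2$. A convex function attains its maximum over a cube at a vertex, so the maximum of $\phi$ for fixed $t$ is $t\cdot\mathrm{MC}$. Hence

$$F(\theta)=\frac{\theta|E|}2+\frac{\min\{0,\,1-\theta\,\mathrm{MC}\}}{1-\gamma}.$$

Since $\mathrm{MC}\ge|E|/2$, the maximum is attained at $\theta=1/\mathrm{MC}$, and $F=|E|/(2\,\mathrm{MC})\in[1/2,1]$. An additive error of $1/100$ is thus a relative error of at most $2\%$. It determines $\mathrm{MC}$ within a factor $1.02/0.98<17/16$. Approximating $\mathrm{MC}$ within any constant factor smaller than $17/16$ is NP-hard (Håstad 2001). □

**Proof of Proposition 2.** Choosing $x=y$ costs nothing. Every policy of the original MDP is therefore available in the market model at the same cost, which gives $G(\theta)\le J^*$.

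Now let $\theta\in\Theta_\Lambda$ and fix a market policy. Since $p_t=\Psi(s_t)\theta$, inequality (3) gives

$$\tau(p_t,y_t,x_t)\ge V_\theta(y_t,w_t)-V_\theta(x_t,w_t).$$

The decision $z_t$ is made before $w_{t+1}$ is revealed, so

$$\mathbb E\,c(z_t,\xi_t)=\mathbb E\big[f_\theta(z_t,w_t)+V_\theta(x_t,w_t)-\gamma V_\theta(y_{t+1},w_{t+1})\big].$$

Adding these relations yields

$$\mathbb E[\tau(p_t,y_t,x_t)+c(z_t,\xi_t)]\ge\mathbb E\Big[\min_zf_\theta(z,w_t)+V_\theta(s_t)-\gamma V_\theta(s_{t+1})\Big].$$

Multiply by $\gamma^t$ and sum over $t$. The VFA terms telescope because $V_\theta$ is bounded, and the right-hand side becomes $F^{\rm W}(\theta)$. □

**Proof of Lemma 1.** Condition on all previous periods and on $I=i$. The decision $z^i$ depends only on the auxiliary draws $w^1,\dots,w^{i-1}$, whereas $w^i$ is a fresh successor of $w$. Algorithm 1 therefore selects a randomized decision and then draws an independent transition with the correct law. This proves the first claim.

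Fix any policy $\pi$ of the original MDP. Run it alongside the trader, from the same initial state and on the same exogenous path. Denote its decisions by $\bar z_t=(\bar x_t,\bar a_t)$. Then $\bar x_0=y_0$ and $\bar x_{t+1}=g(\bar z_t,\xi_t)$. The exogenous path has its original law, so this run has the expected cost of $\pi$.

Consider period $t$. Condition on all previous periods and on $\bar z=\bar z_t$, and omit the index $t$. For each step $i$ of Algorithm 1, define

$$\Delta^i:=\Big[\tau(p,y,\bar x)+c(\bar z,\xi^i)-\gamma\,\tau\big(p^i,y^i,g(\bar z,\xi^i)\big)\Big]-\Big[\tau(p,y,x^i)+c(z^i,\xi^i)\Big].$$

Expanding the quadratic in (2) gives

$$\tau(p,y,\bar x)-\tau(p,y,x^i)=\langle\Lambda(x^i-y)-p,\ \bar x-x^i\rangle+\frac\Lambda2\|\bar x-x^i\|^2.$$

Since $y^i=g(z^i,\xi^i)$, the remaining terms of $\Delta^i$ sum to

$$H(\bar z,p^i,\xi^i)-H(z^i,p^i,\xi^i)-\frac{\gamma\Lambda}2\|g(\bar z,\xi^i)-g(z^i,\xi^i)\|^2 .$$

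By the definitions of $h^i$ and $\mathcal B$, it follows that

$$\Delta^i=\langle h^i,\bar z-z^i\rangle+\mathcal B(\bar z,z^i;p^i,\xi^i)+\frac\Lambda2\|\bar x-x^i\|^2-\frac{\gamma\Lambda}2\|g(\bar z,\xi^i)-g(z^i,\xi^i)\|^2. \tag{EC.3}$$

Given $w^1,\dots,w^{i-1}$, the points $z^i$ and $\bar z$ are fixed, and $p^i$ is a Borel function of $\xi^i$ with values in $\mathcal P$. By (1), the sum of the last three terms in (EC.3) has nonnegative conditional expectation. Averaging over $i$ and applying (EC.1) gives $\mathbb E\,\Delta^I\ge-LD/\sqrt N$.

Restoring the time index, this inequality reads

$$\begin{aligned}
\mathbb E[\tau(p_t,y_t,x_t)+c(z_t,\xi_t)]\le{}&\mathbb E\,c(\bar z_t,\xi_t)+\frac{LD}{\sqrt N}\\
&+\mathbb E\big[\tau(p_t,y_t,\bar x_t)-\gamma\,\tau(p_{t+1},y_{t+1},\bar x_{t+1})\big].
\end{aligned}$$

Multiply by $\gamma^t$ and sum over $t$. Since $\tau$ is bounded, the last line telescopes to $\mathbb E\,\tau(p_0,y_0,\bar x_0)=0$. The trader's expected cost is thus at most the cost of $\pi$ plus $e_N$. Taking the infimum over $\pi$ completes the proof. □

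**Proof of Theorem 1.** At any price in $\mathcal P$, the cost of one market period has absolute value at most $C$. Hence $|Y_k|\le C/(1-\gamma)$, and truncating a trajectory after $T$ periods changes its cost by at most $e_T$.

*Validity.* Given the earlier iterations, $\theta^k$ is fixed. Lemma 1 gives

$$\mathbb E[Y_k\mid\text{past}]\le J^*+e_N+e_T.$$

By (EC.2), with probability at least $1-\delta/2$, the average of the $Y_k$ is at most $J^*+e_N+e_T+e_K$. This proves (a).

*Regret of the weights.* Using the trajectory of iteration $k$, define

$$U_k(\theta):=\sum_{t<T}\gamma^t\Big[c(z_t,\xi_t)+\frac\Lambda2\|u_t\|^2+\langle\Psi(s_t)\theta,u_t\rangle-\|u_t\|\operatorname{dist}\big(\Psi(s_t)\theta,\mathcal P\big)\Big].$$

This function is concave. The sum in Step 3 of Algorithm 2 is a supergradient of $U_k$ at $\theta^k$, and its norm is at most $2MD/(1-\gamma)$. By the Cauchy–Schwarz inequality,

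$$\langle v,u\rangle-\|u\|\operatorname{dist}(v,\mathcal P)\le\langle\Pi_{\mathcal P}v,u\rangle\qquad\text{for all }u,v.$$

Thus $U_k(\theta^k)\le Y_k$. Applying (EC.1) on $\Theta$ to the negatives of the supergradients shows that, for every $\theta\in\Theta$,

$$\frac1K\sum_kY_k\ \ge\ \frac1K\sum_kU_k(\theta)-e_\Theta,\qquad e_\Theta:=\frac{2RMD}{(1-\gamma)\sqrt K}. \tag{EC.4}$$

*Tightness.* If $\Theta^{\mathcal P}$ is empty, only validity is claimed. Otherwise, fix a deterministic $\theta^*\in\Theta^{\mathcal P}$ with $G(\theta^*)\ge G^*-\alpha/4$. The distance terms in $U_k(\theta^*)$ vanish. Hence $U_k(\theta^*)$ is the truncated cost of the $k$th trajectory when its trades are charged at the prices $p_{\theta^*}$.

Prices affect neither the feasible decisions nor the dynamics of the market model. The policy simulated with $\theta^k$ is therefore also a policy of the market with prices $p_{\theta^*}$. Consequently,

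$$\mathbb E[U_k(\theta^*)\mid\text{past}]\ge G(\theta^*)-e_T,\qquad |U_k(\theta^*)|\le\frac C{1-\gamma}.$$

Apply (EC.2) to $-U_k(\theta^*)$ and use (EC.4). With probability at least $1-\delta/2$,

$$\ell\ \ge\ G(\theta^*)-e_N-2e_T-2e_K-e_\Theta .$$

The choices in (b) make each of $e_N$, $e_T$, $e_K$, and $e_\Theta$ at most $\alpha/8$. For $e_T$, we use $\gamma^T\le e^{-(1-\gamma)T}$. Thus $\ell\ge G^*-\alpha$. A union bound with (a), together with Proposition 2, proves (5). The operation count follows directly from the two algorithms. □

**Proof of Theorem 2.** We construct two random instances, show that a successful algorithm must distinguish them, and bound its probability of doing so. Parts (b) and (c) then follow by adding known quadratic functions.

*Construction.* Set

$$\varepsilon=\frac1{6(r+1)},\qquad A=\frac{16}{\varepsilon^2},\qquad d=\big\lceil2A^2\log\big(20(A+1)2^r\big)\big\rceil,\qquad n=m=Ad.$$

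Let $\gamma=r/(r+1)$, so that $\gamma^{-r}<3$. The exogenous chain starts at the root of an $A$-ary tree of depth $r$ and moves to a uniformly random child. From a leaf it moves to an absorbing state. Controlled states and actions lie in the unit ball of $\mathbb R^n$. The initial controlled state is $0$, and $g(z,\xi)=a$.

Divide the coordinates into $A$ blocks of size $d$. Each node $v$ receives an independent random unit vector $o_v$. If $v$ is the $i$th child of its parent, then $o_v$ has independent entries $\pm d^{-1/2}$ in block $i$ and zeros elsewhere. The root uses block 1. The vectors of siblings are therefore orthonormal. Define

$$\lambda_v(x):=\sqrt A\,\langle o_v,x\rangle,\qquad\bar\lambda_v(a):=\frac1A\sum_{v'\text{ child of }v}\lambda_{v'}(a).$$

In *instance 1*, the cost at a node $v$ of depth $j$ is

$$c_v(x,a)=\begin{cases}\gamma^{-j}\big(\lambda_v(x)-\bar\lambda_v(a)-\varepsilon\big)_+,&j<r,\\ \gamma^{-r}\lambda_v(x),&j=r.\end{cases}$$

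*Instance 0* is identical except that the cost at the root is zero. Both have zero cost in the absorbing state.

Define $\sigma:\mathbb R\to\mathbb R$ by

$$\sigma(0)=0,\qquad \sigma'(t)=\min\{1,(|t|/\varepsilon-1/2)_+\}.$$

Then $\sigma$ vanishes on $[-\varepsilon/2,\varepsilon/2]$, its derivative is $(1/\varepsilon)$-Lipschitz, and $|\sigma(t)-t|\le\varepsilon$ for all $t$. Both instances use $\Theta=[0,1]$ and the basis function

$$\phi(x,v)=\gamma^{-j}\big[\sigma(\lambda_v(x))-3\varepsilon(r+1-j)\big],$$

with $\phi=0$ in the absorbing state. Its gradient is $\Lambda_1$-Lipschitz, where $\Lambda_1:=3A/\varepsilon$. Take $\mathcal P$ to be the ball of radius $3\sqrt A$, which contains all gradients of $\phi$. The costs are convex and the dynamics are affine, so Assumption 1 holds with $\Lambda=0$. All constants are polynomial in $r$.

*The two instances require different outputs.* In instance 1, take $\theta=1$. At an internal node of depth $j$,

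$$\gamma^jf_1\ \ge\ \big(\lambda_v(x)-\bar\lambda_v(a)-\varepsilon\big)+\big(\bar\lambda_v(a)-\varepsilon\big)-\big(\lambda_v(x)+\varepsilon\big)+3\varepsilon=0 .$$

At a leaf, $\gamma^rf_1=\lambda_v(x)-\sigma(\lambda_v(x))+3\varepsilon\ge0$. In the absorbing state, $f_1=0$. Hence

$$F\ge F(1)=\phi(0,\text{root})=-\tfrac12.$$

In instance 0, play the unit vector $a=-A^{-1/2}\sum_{v'}o_{v'}$ at each internal node, where the sum is over its children. Then $\lambda_{v'}(a)=-1$ for every child. All internal costs vanish and the discounted leaf cost is $-1$, so $J^*\le-1$.

A successful algorithm must therefore return $\ell\ge-3/4$ on instance 1 and $\ell\le-1$ on instance 0.

*A surrogate oracle.* Consider an algorithm that always makes fewer than $2^r$ calls. We may reveal the tree and the dynamics to it. We may also let each call $(v,x,a)$ return the values and gradients of both $c_v$ and $\phi(\cdot,v)$, taking the gradient of a hinge to be zero at its kink.

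Initially all nodes are *closed*. A call at $v$ first *opens* $v$ if at least one of the following holds:

- $v$ is a leaf;
- the parent of $v$ is open;
- at least two children of $v$ are open.

An open node stays open. If $v$ is now open, the surrogate gives the answer of instance 1. Otherwise it reports zero cost, zero gradients, and the basis value $-3\varepsilon\gamma^{-j}(r+1-j)$.

The root never opens. To see this, suppose an internal node opens while it has no open parent. Then two of its children opened earlier, each while its own parent was closed. By induction on the height, opening the root requires at least $2^r$ open leaves. Each call opens at most one node, so this is impossible.

*The surrogate agrees with both instances.* Call a vector $o_v$ *exposed* if $v$ or its parent is open. The surrogate's answers depend only on exposed vectors, and exposure is determined by the calls made. We may therefore draw each vector when it first becomes exposed, and draw the rest at the end. At any call, the unexposed vectors are independent of the query point.

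For an unexposed $o_v$ and a query point $x$ in the unit ball, Hoeffding's inequality gives

$$\Pr\{|\lambda_v(x)|>\varepsilon/4\}=\Pr\{|\langle o_v,x\rangle|>1/A\}\le2\exp\big(-d/(2A^2)\big).$$

Consider a call at a node $v$ that remains closed. Then $o_v$ is unexposed, and so are the vectors of all its children except possibly one. Let $\mathcal E$ be the event that, at every such call, $|\lambda_v(x)|\le\varepsilon/4$ and $|\lambda_{v'}(a)|\le\varepsilon/4$ for all unexposed children $v'$. By a union bound and the choice of $d$,

$$\Pr(\mathcal E^c)\le2^r(A+1)\cdot2\exp\big(-d/(2A^2)\big)\le\frac1{10}.$$

On $\mathcal E$, each such call satisfies $|\bar\lambda_v(a)|\le A^{-1/2}+\varepsilon/4=\varepsilon/2$. The argument of the hinge in $c_v$ is then at most $-\varepsilon/4$, and $\sigma$ vanishes near $\lambda_v(x)$. The surrogate's answer is thus correct for both instances. At open nodes it is also correct for both, because they differ only at the root.

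With the same vectors and the same internal randomness, the algorithm therefore returns the same output on both instances with probability at least $9/10$. Success on every instance would require $\Pr\{\ell\ge-3/4\}$ to be at least $2/3$ on instance 1 and at most $1/3$ on instance 0. This contradiction proves (a).

*Part (b).* Let $\Lambda=\Lambda_1/\eta$. In every exogenous state, add

$$\frac{\gamma\Lambda}2\|a\|^2-\frac\Lambda2\|x\|^2$$

to the cost, and subtract $\frac\Lambda2\|x\|^2$ from the basis function. Enlarge the radius of $\mathcal P$ by $\Lambda$.

The added costs telescope to zero along every trajectory, because $x_0=0$ and $x_{t+1}=a_t$. Thus $J^*$ is unchanged. The slack $f_1$ and the value $F(1)$ are also unchanged. The added cost contributes

$$\frac{\gamma\Lambda}2\|\bar a-a\|^2-\frac\Lambda2\|\bar x-x\|^2$$

to $\mathcal B$, so (1) holds with this $\Lambda$. The new basis function satisfies (3) with $\lambda=\Lambda+\Lambda_1=(1+\eta)\Lambda$. The benchmark is therefore at least $-1/2$ in instance 1. The added functions do not depend on the hidden vectors, so the argument for (a) applies.

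*Part (c).* Keep the original costs, add $\frac{\Lambda_1}2\|x\|^2$ to the basis function in every exogenous state, and enlarge the radius of $\mathcal P$ by $\Lambda_1$. The new basis function is convex, so $1\in\Theta_0$. Its slack differs from the original one by

$$\frac{\Lambda_1}2\big(\gamma\|a\|^2-\|x\|^2\big),$$

which telescopes to zero on every feasible path. Hence $F^{\rm PO}(1)$ is unchanged and is at least $-1/2$ in instance 1. The argument for (a) applies again. □

**Proof of Proposition 3.** For $u,v\ge0$, Young's inequality gives

$$\gamma(u+v)^2\le\frac{1+\gamma}2u^2+\frac{\gamma(1+\gamma)}{1-\gamma}v^2\le\frac{1+\gamma}2u^2+\frac2{1-\gamma}v^2 .$$

Apply this with $u=\|\bar x-x\|$ and $v=b\|\bar a-a\|$. The left-hand side of (1) minus its right-hand side is then at least

$$\Big(\frac{\Lambda(1-\gamma)}4-\frac\kappa2\Big)\|\bar x-x\|^2+\Big(\frac\mu2-\frac{\Lambda b^2}{1-\gamma}\Big)\|\bar a-a\|^2 .$$

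Both coefficients are nonnegative in the stated range of $\Lambda$, which proves Assumption 1. A function with a $\Lambda$-Lipschitz gradient on the convex set $\mathcal X$ satisfies (3) with $\lambda=\Lambda$. Under the additional hypothesis, $\Theta_\Lambda=\Theta$, and (5) gives the last claim. □
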